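\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{pilot}{Pilot Example}
\newtheorem{remark}{Remark}
\newenvironment{continued}[1]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\end{trivlist}}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{center}
{\Large\bf A Short Proof of the Galichon--Henry Size Theorem,
with Its Missing Non-Degeneracy Condition}
\vskip15pt Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the size theorem of Galichon and Henry (2009)
for their test of non-identifying restrictions. It rests on Donsker's
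theorem and one chain of inequalities valid for every sample. The
observable variables take finitely many values or have a density, and
the tuning parameter is any nonnegative sequence tending to zero. No
separation assumption is needed. With the theoretical critical value,
the null rejection probability is at most $\alpha$ at every sample
size. It tends to $\alpha$ if the limit law of the statistic has mass
at most $1-\alpha$ at zero. This condition is absent from the original
statement, which is false without it, and it is weaker than the
continuity that the original proof takes for granted.
\end{abstract}

\noindent{\scriptsize JEL Classification: C12, C14, C52}

\section*{Introduction}

A model with multiple equilibria or censored outcomes does not usually
determine the distribution of the data. It bounds the probability of
each observable event from above. Galichon and Henry (2009), hereafter
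GH, test such a model with the largest violation of these bounds in
the sample, and invert the test to obtain confidence regions. Their
critical value is a quantile of the supremum of the empirical process
over the events whose bounds appear nearly binding. Their main result,
Theorem~1, states that the test has asymptotic size $\alpha$.

The difficulty is that there may be infinitely many bounds with
arbitrarily little slack, and that the nearly binding ones are selected
with the same data. GH deal with this by locating each nearly binding
event close to a binding one, and controlling the empirical process on
the thin region between the two.

We show that the events need not be located at all. Penalize each event
by $\lambda$ times its slack, and take the supremum of the penalized
empirical process. The test statistic is this supremum at
$\lambda=\sqrt n$. The supremum over the selected events is at least as
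large. By the very inequality that defines the selection, it is at most
the penalized supremum at any fixed $\lambda$, up to an explicit
vanishing correction. Letting $n$ and then $\lambda$ grow gives both
limit laws at once, for discrete and continuous data alike.

One correction to the statement is unavoidable. The proof in GH
asserts, without argument, that the limit law has a continuous
distribution function. That law can have an atom at zero, and the
theorem as printed then fails for some or all $\alpha$, as it does in
GH's first pilot example. We prove that there is no other atom, and
that the asymptotic size is exactly $\alpha$ whenever the mass at zero
is at most $1-\alpha$. This covers every $\alpha$ in every case where
GH's assertion is true. When the data take finitely many values, the
condition is also necessary.

Section~1 sets out the model and the test, and then discusses earlier
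work. Section~2 states the size theorem, compares it with the original
statement, and applies the same device to the bootstrap. Proofs are in
the appendix, after the conclusion.

\section{Incomplete models and their test}

\subsection{Framework}

We observe independent copies $Y_1,\ldots,Y_n$ of a vector $Y$ with law
$P$. As in Theorem~1 of GH, we assume throughout that $Y$ either takes
values in a finite set or has a Lebesgue density on $\R^d$. A latent
vector $U$ has known law $\nu$, and the model requires
$U\in\Gamma(Y)$, where $\Gamma$ is a measurable correspondence with
non-empty closed values. Write $\Gamma(A)=\bigcup_{y\in A}\Gamma(y)$.
All probability measures are taken to be complete.

\begin{definition}
The structure $(P,\Gamma,\nu)$ is internally consistent if
$U\in\Gamma(Y)$ holds almost surely under some coupling of $P$ and
$\nu$. The slack of a Borel set $A$ is
$\Delta(A)=\nu(\Gamma(A))-P(A)$.
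\end{definition}

Under such a coupling, $Y\in A$ implies $U\in\Gamma(A)$ almost surely.
Internal consistency therefore gives
\begin{equation}\label{eq:null}
\Delta\geq0,\qquad \Delta(\varnothing)=0,
\end{equation}
and this is all we shall use about the model.

\begin{pilot}\label{pilot:game}
In the game of Jovanovic (1989), used as an illustration by GH,
$Y\in\{0,1\}$, $\nu$ is uniform on $[0,1]^2$, $\Gamma(0)=[0,1]^2$ and
$\Gamma(1)=[0,\theta]^2$. With $p=P(\{1\})$, the slacks of the
singletons are $\Delta(\{0\})=p$ and $\Delta(\{1\})=\theta^2-p$. The
structure is internally consistent exactly when $p\leq\theta^2$.
\end{pilot}

\subsection{Test statistic and critical value}

In the finite case, let $\C$ consist of all sets of values of $Y$. In
the continuous case, let it consist of $\varnothing$, the orthants
$(-\infty,y]$ with $y\in\R^d$, and the complements of these sets. Let
$P_n$ be the empirical law and $\G_n=\sqrt n(P_n-P)$. For $h\geq0$, the
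binding, nearly binding and selected sets form the classes
\begin{gather*}
\C_b=\{A\in\C:\Delta(A)=0\},\qquad
\C_{b,h}=\{A\in\C:\Delta(A)\leq h\},\\
\C_h=\{A\in\C:P_n(A)\geq\nu(\Gamma(A))-h\}.
\end{gather*}

\begin{definition}[GH]
Given $\alpha\in(0,1)$ and a sequence of numbers $h_n$, put
\[
T_n=\sqrt n\sup_{A\in\C}[P_n(A)-\nu(\Gamma(A))],\qquad
\tilde T_n=\sup_{A\in\C_{h_n}}\G_n(A),
\]
and $c_n^\alpha=\inf\{c:\PP(\tilde T_n\leq c)\geq1-\alpha\}$. The test
rejects when $T_n>c_n^\alpha$.
\end{definition}

Theorem~1 of GH claims that $\PP(T_n\leq c_n^\alpha)\to1-\alpha$ under
internal consistency and the following separation and rate conditions.
\begin{itemize}
\item[(S)] For some $K>0$ and $\eta\in(0,1)$ and all small $h>0$, each
$A\in\C_{b,h}$ contains a set $A_b\in\C_b$ within Hausdorff distance
$Kh^\eta$ of $A$.
\item[(R)] $h_n\ln\ln n+h_n^{-1}\sqrt{\ln\ln n/n}\to0$.
\end{itemize}

\subsection{Review of the literature}

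GH treat the finite and continuous cases separately. In the latter they
use a second bandwidth, a decomposition of $A\setminus A_b$ into thin
rectangles, and the results of Einmahl and Mason (1997) on local
empirical processes.

The shortest alternative we know of is assembled from three parts of
the general literature. First, the supremum is Hadamard directionally
differentiable (R\"omisch, 2004; C\'arcamo, Cuevas and Rodr\'iguez,
2020, Theorem~2.1), so the delta method of Shapiro (1991) and D\"umbgen
(1993) gives the limit law of $T_n$. Second, one shows that the
selected class consistently estimates the contact set, or the
derivative, in the manner of Linton, Song and Whang (2010) and Fang and
Santos (2019). This uses a tuning parameter that dominates the sampling
error. Third, continuity of the limit law at the critical value is
drawn from the theory of Gaussian suprema (Tsirelson, 1975). Here the
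chain~(\ref{eq:chain}) below replaces the first two parts, and a direct
conditioning argument replaces the third.

Several ingredients are borrowed. The penalized supremum is the
difference quotient in the proof of C\'arcamo, Cuevas and Rodr\'iguez,
and its limit is their derivative. The first inequality
in~(\ref{eq:chain}) corresponds to their (2.9), and the limit law of
$T_n$ is a case of their results. The second inequality occurs,
multiplied by the indicator of an event, inside the proof of GH.
Regressing a Gaussian process locally on a single coordinate is a
classical device; compare Lemma~2.6 of Kim and Pollard (1990). The need
to set aside degenerate limits is also familiar in one-sided testing
(see, for instance, Baringhaus and Gr\"ubel, 2009). The step we have
not seen elsewhere is the third inequality, which closes the chain and
removes the need to prove any consistency property of $\C_{h_n}$.

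\section{Size of the test of internal consistency}

\subsection{The size theorem}

For a bounded function $z$ on $\C$ and $0\leq\lambda<\infty$, define
\[
\phi_\lambda(z)=\sup_{A\in\C}[z(A)-\lambda\Delta(A)],\qquad
\phi_\infty(z)=\lim_{\lambda\to\infty}\phi_\lambda(z).
\]
By~(\ref{eq:null}), $\phi_\lambda(z)$ is nonincreasing in $\lambda$ and
at least $z(\varnothing)$, so the limit exists and is finite. Each
$\phi_\lambda$ is 1-Lipschitz for the supremum norm, and hence so is
$\phi_\infty$. Let $\G$ be the $P$-Brownian bridge on $\C$, and set
\[
L=\phi_\infty(\G)\geq0,\qquad p_0=\PP(L=0).
\]

\begin{assumption}\label{ass:h}
$h_n\geq0$ and $h_n\to0$.
\end{assumption}

\begin{theorem}\label{thm:size}
Let $Y$ take finitely many values or have a Lebesgue density, let
$(P,\Gamma,\nu)$ be internally consistent, and let
Assumption~\ref{ass:h} hold. Then $T_n$ and $\tilde T_n$ both converge
in distribution to $L$. For every $\alpha\in(0,1)$,
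\begin{gather*}
\PP(T_n\leq c_n^\alpha)\geq1-\alpha\quad\text{for all }n,\\
\limsup_{n\to\infty}\PP(T_n\leq c_n^\alpha)\leq\max\{1-\alpha,p_0\}.
\end{gather*}
In particular, if $p_0\leq1-\alpha$, then
\[
\lim_{n\to\infty}\PP(T_n\leq c_n^\alpha)=1-\alpha.
\]
\end{theorem}

The proof rests on the following inequalities, which hold for every
sample and every $0\leq\lambda<\sqrt n$:
\begin{equation}\label{eq:chain}
\phi_\infty(\G_n)\;\leq\;T_n\;\leq\;\tilde T_n\;\leq\;
\frac{\phi_\lambda(\G_n)+\lambda h_n}{1-\lambda/\sqrt n}.
\end{equation}
The selected class appears in neither of the outer terms, so the
continuous mapping theorem applies to them directly.

\begin{remark}\label{rem:half}
The condition on $p_0$ is easy to check, because $L\geq\G(A)$ for every
binding $A$. If one binding set has $0<P(A)<1$, then $p_0\leq1/2$, and
the asymptotic size is exact for every $\alpha\leq1/2$.
\end{remark}

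\subsection{Comparison with the original statement}

The condition on $p_0$ cannot be dropped, even under (S) and (R).

\begin{continued}{Pilot example \ref{pilot:game} continued}
Since $\C$ is finite, $\C_{b,h}=\C_b$ for small $h$, and (S) holds with
$A_b=A$. We have $T_n=\sqrt n\max\{P_n(\{1\})-\theta^2,0\}$ and
$c_n^\alpha\geq0$. If $0<p<\theta^2$, then $\PP(T_n=0)\to1$, so the
acceptance probability tends to $1$ for every $\alpha$. If
$0<p=\theta^2<1$, then $\PP(T_n=0)\to1/2$, so it cannot tend to
$1-\alpha$ for any $\alpha>1/2$.
\end{continued}

The next proposition shows that Theorem~\ref{thm:size} gives up nothing
else. It plays no part in the proof of that theorem.

\begin{proposition}\label{prop:compare}
Under the hypotheses of Theorem~\ref{thm:size}:
\begin{itemize}
\item[(i)] if {\rm(S)} holds, then $L=\sup_{A\in\C_b}\G(A)$ almost
surely;
\item[(ii)] if $Y$ takes finitely many values, then
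$\PP(T_n\leq c_n^\alpha)\to\max\{1-\alpha,p_0\}$.
\end{itemize}
\end{proposition}

By (i), $L$ is the limit found by GH under their assumptions. Their
assertion that its distribution function is continuous implies $p_0=0$,
in which case Theorem~\ref{thm:size} gives their conclusion for all
$\alpha$. By (ii), in the finite case their conclusion holds if and
only if $p_0\leq1-\alpha$.

\begin{remark}
Dispensing with (S) matters in ordinary examples. In the Monte Carlo
design of GH, $Y\in[0,1]$, $s=0.15$ and
$\nu(\Gamma([0,y]))=\min\{1,y+s\}$. The slack of $[0,y]$ is continuous
in $y$, positive for $y<y_0=(2-s)/3$, and zero at $y_0$. For $y$ just
below $y_0$, the set $[0,y]$ is nearly binding but has no binding
subset nearby in $\C$, so (S) fails. Remark~\ref{rem:half} still
applies, since $P([0,y_0])=2(1+s)/3\in(0,1)$.
\end{remark}

\subsection{Bootstrap critical values}

The quantile $c_n^\alpha$ depends on $P$. Let $P_n^*$ be the empirical
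law of $n$ draws with replacement from the sample, and put
$\G_n^*=\sqrt n(P_n^*-P_n)$. Let $\hat c_n^\alpha$ be the $1-\alpha$
quantile of $T_n^*=\sup_{A\in\C_{h_n}}\G_n^*(A)$ given the sample. The
same penalization yields a result of the kind proved by Fang and Santos
(2019).

\begin{theorem}\label{thm:boot}
Under the hypotheses of Theorem~\ref{thm:size}, if
$\sqrt n\,h_n\to\infty$ and $p_0<1-\alpha$, then
$\PP(T_n\leq\hat c_n^\alpha)\to1-\alpha$.
\end{theorem}

\begin{remark}
Theorem~2 of GH further restricts the orthants to those with a corner
at a sample point. That discretization is a separate question, and we
make no claim about it.
\end{remark}

\section*{Conclusion}

The test statistic of GH and the supremum that defines its critical
value lie between two penalized suprema of the same empirical process.
Under the null, this gives their common limit law without a separation
assumption or a rate for the vanishing tuning parameter. With the
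theoretical critical value the test never overrejects, and it is
asymptotically exact when the limit law has mass at most $1-\alpha$ at
zero. The limit statements are for a fixed $P$; uniformity in $P$ is
not addressed.

\section*{Appendix}

\subsection*{Additional definitions and standard facts}

\paragraph{Donsker's theorem.}
Let $\ell^\infty(\C)$ be the space of bounded functions on $\C$ with
the supremum norm. We use the classical Donsker theorem for
multivariate distribution functions, which in the finite case is the
central limit theorem. Complements are covered because
$\G_n(A^c)=-\G_n(A)$.
\begin{quote}
$\G_n$ converges weakly in $\ell^\infty(\C)$ to a tight centered
Gaussian process $\G$ with covariance $P(A\cap B)-P(A)P(B)$. If
$\rho(A,B)$ denotes the standard deviation of $\G(A)-\G(B)$, then $\C$
is totally bounded for $\rho$, and almost every path of $\G$ is
uniformly $\rho$-continuous.
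\end{quote}
See van der Vaart and Wellner (1996, Section~2.1 and Example~1.5.10).
Weak convergence, the continuous mapping theorem and the portmanteau
theorem are understood as in Section~1.3 of that book, with outer
probabilities where needed.

\paragraph{Measurability.}
$T_n$ and $\tilde T_n$ are random variables. This is clear in the
finite case. In the continuous case, $P_n(A)$ is a coordinatewise
nonincreasing function of the sample when $A$ is an orthant, and a
nondecreasing one when $A$ is a complement. So each of $\{T_n>x\}$ and
$\{\tilde T_n>x\}$ is the union of a lower set and an upper set of
$\R^{nd}$. The boundary of a lower or upper set meets each line
parallel to $(1,\ldots,1)$ at most once. It is therefore null, and the
set is Lebesgue measurable.

\subsection*{Proofs of the results}

\begin{proof}[\bf Proof of Theorem \ref{thm:size}]
\emph{Step 1: the chain~(\ref{eq:chain}).} We have
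$T_n=\phi_{\sqrt n}(\G_n)$, which gives the first inequality. A set
outside $\C_{h_n}$ contributes a negative term to the supremum defining
$T_n$, while $\varnothing\in\C_{h_n}$ contributes zero. Hence
\[
T_n=\sup_{A\in\C_{h_n}}[\G_n(A)-\sqrt n\,\Delta(A)]\leq\tilde T_n.
\]
Finally, $A\in\C_{h_n}$ means that $\Delta(A)\leq h_n+\G_n(A)/\sqrt n$.
For such $A$,
\[
\G_n(A)\leq\phi_\lambda(\G_n)+\lambda\Delta(A)
\leq\phi_\lambda(\G_n)+\lambda h_n+\frac{\lambda}{\sqrt n}\,\G_n(A).
\]
Solving for $\G_n(A)$ gives the third inequality.

\emph{Step 2: the limit law.} Fix $\lambda$. By Donsker's theorem, the
continuous mapping theorem and $h_n\to0$, the outer terms
of~(\ref{eq:chain}) converge in distribution to $L$ and
$\phi_\lambda(\G)$. For every $x$, the portmanteau theorem gives
\[
\PP(\phi_\lambda(\G)<x)\leq\liminf_n\PP(\tilde T_n\leq x)
\leq\limsup_n\PP(T_n\leq x)\leq\PP(L\leq x).
\]
As $\lambda\to\infty$, the left side increases to $\PP(L<x)$. Since
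$\PP(\tilde T_n\leq x)\leq\PP(T_n\leq x)$, both probabilities converge
to $F(x)=\PP(L\leq x)$ at each continuity point of $F$. By
Lemma~\ref{lem:atoms} below, every $x>0$ is such a point.

\emph{Step 3: the size.} Since $T_n\leq\tilde T_n$, for all $n$ we have
\[
\PP(T_n\leq c_n^\alpha)\geq\PP(\tilde T_n\leq c_n^\alpha)\geq1-\alpha.
\]
The upper bound is trivial if $p_0=1$. Otherwise take any $\gamma$ with
$\max\{1-\alpha,p_0\}<\gamma<1$. On $[0,\infty)$ the function $F$ rises
continuously from $p_0$ towards $1$, so $F(x)=\gamma$ for some $x>0$.
Then $\PP(\tilde T_n\leq x)\to\gamma>1-\alpha$, so that
$c_n^\alpha\leq x$ for large $n$, and
\[
\limsup_n\PP(T_n\leq c_n^\alpha)\leq\lim_n\PP(T_n\leq x)=\gamma.
\]
Let $\gamma$ decrease to $\max\{1-\alpha,p_0\}$.
\end{proof}

\begin{lemma}\label{lem:atoms}
Under~(\ref{eq:null}), $\PP(L=x)=0$ for every $x>0$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:atoms}]
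Fix $\epsilon>0$ and let
$\D_0=\{A\in\C:\rho(A,\varnothing)<2\epsilon\}$. Cover the rest of $\C$
by finitely many $\rho$-balls $\D_1,\ldots,\D_m$ of radius $\epsilon$,
with centers $B_1,\ldots,B_m$ outside $\D_0$. Then
$L=\max_{0\leq j\leq m}L_j$, where
\[
L_j=\lim_{\lambda\to\infty}\sup_{A\in\D_j}[\G(A)-\lambda\Delta(A)]
\in[-\infty,\infty).
\]
Fix $j\geq1$. The variable $Z=\G(B_j)$ has standard deviation at least
$2\epsilon$. Write
\[
\G(A)=\beta(A)Z+R(A),\qquad
\beta(A)=\frac{\operatorname{Cov}(\G(A),Z)}{\operatorname{Var}Z}.
\]
The process $R$ and the variable $Z$ are jointly Gaussian and
uncorrelated, hence independent. For $A\in\D_j$, the Cauchy--Schwarz
inequality gives $|\beta(A)-1|\leq\rho(A,B_j)/(2\epsilon)\leq1/2$. With
$R$ held fixed, raising $Z$ by $t>0$ therefore raises $L_j$ by at least
$t/2$, unless $L_j$ is identically $-\infty$. So at most one value of
$Z$ gives $L_j=x$, and $\PP(L_j=x)=0$ by Fubini's theorem. It follows
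that
\[
\PP(L=x)\leq\PP(L_0=x)\leq\PP\Big(\sup_{A\in\D_0}\G(A)\geq x\Big).
\]
The right side tends to zero with $\epsilon$, because the paths of $\G$
are continuous at $\varnothing$ and vanish there.
\end{proof}

This completes the proof of the size theorem. The two remaining proofs
use the fact that, for $z\in\ell^\infty(\C)$ and $h>0$,
\begin{equation}\label{eq:near}
\sup_{\C_b}z\;\leq\;\phi_\infty(z)\;\leq\;\sup_{\C_{b,h}}z
\;\leq\;\phi_\lambda(z)+\lambda h.
\end{equation}
Indeed, the penalty $\lambda\Delta$ is zero on $\C_b$, at least
$\lambda h$ outside $\C_{b,h}$, and between $0$ and $\lambda h$ on
$\C_{b,h}$.

\begin{proof}[\bf Proof of Proposition \ref{prop:compare}]
(i) In the finite case $\C_{b,h}=\C_b$ for small $h$,
and~(\ref{eq:near}) gives the claim. In the continuous case, take
$A\in\C_{b,h}$ and $A_b$ as in (S). If $A_b$ is $\varnothing$ or
$\R^d$, then $A=A_b$. Otherwise every point of $A\setminus A_b$ is
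within $Kh^\eta$ of the boundary of $A_b$, which lies in $d$
hyperplanes, one orthogonal to each axis. Writing $Y^{(k)}$ for the
coordinates of $Y$, we get
\[
\rho(A,A_b)^2\leq P(A\setminus A_b)\leq
\sum_{k=1}^d\sup_{t\in\R}\PP(|Y^{(k)}-t|\leq Kh^\eta).
\]
The right side tends to zero with $h$, since the marginal distribution
functions are uniformly continuous. Uniform continuity of the paths
gives $\sup_{\C_{b,h}}\G\to\sup_{\C_b}\G$ almost surely,
and~(\ref{eq:near}) again gives the claim.

(ii) Let $\mathcal E$ be the class of binding sets with $0<P(A)<1$. On
the other binding sets, $\G_n$ and $\G$ vanish almost surely. With
probability tending to one, each of the finitely many non-binding sets
contributes a negative term to $T_n$. The central limit theorem then
gives
\[
\liminf_n\PP(T_n=0)\geq
\PP(\G(A)<0\text{ for all }A\in\mathcal E)=p_0.
\]
The equality holds because $L=\max_{\C_b}\G$ and $\PP(\G(A)=0)=0$ for
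$A\in\mathcal E$. Since $c_n^\alpha\geq0$, we obtain
$\liminf_n\PP(T_n\leq c_n^\alpha)\geq p_0$. Combine this with the two
bounds of Theorem~\ref{thm:size}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:boot}]
Since $\sqrt n\,h_n\to\infty$, we have $\sup_\C|P_n-P|\leq h_n/2$ with
probability tending to one. On that event,
$\C_{b,h_n/2}\subseteq\C_{h_n}\subseteq\C_{b,2h_n}$,
and~(\ref{eq:near}) gives
\[
\phi_\infty(\G_n^*)\leq T_n^*\leq\phi_\lambda(\G_n^*)+2\lambda h_n.
\]
Write $\hat\PP$ and $\hat{\mathbb E}$ for probability and expectation
given the sample. By the bootstrap central limit theorem for Donsker
classes (Gin\'e and Zinn, 1990; van der Vaart and Wellner, 1996,
Theorem~3.6.1), $\hat{\mathbb E}f(\G_n^*)\to\mathbb Ef(\G)$ in outer
probability for every bounded Lipschitz $f$ on $\ell^\infty(\C)$.
Approximate indicators of half-lines by Lipschitz functions. For fixed
$x,\lambda,\epsilon>0$, we obtain, with probability tending to one,
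\[
\PP(\phi_\lambda(\G)<x)-\epsilon\leq\hat\PP(T_n^*\leq x)
\leq F(x)+\epsilon.
\]
Taking $\lambda$ large and using Lemma~\ref{lem:atoms} shows that
$\hat\PP(T_n^*\leq x)\to F(x)$ in outer probability for each $x>0$.

As $p_0<1-\alpha$, for every small $\epsilon>0$ there are $0<x_-<x_+$
with $F(x_\pm)=1-\alpha\pm\epsilon$. Then
$x_-\leq\hat c_n^\alpha\leq x_+$ with probability tending to one, while
$\PP(T_n\leq x_\pm)\to1-\alpha\pm\epsilon$. Let $\epsilon\to0$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}
\setlength{\itemsep}{1pt}}
\item Baringhaus, L., and Gr\"ubel, R. (2009). Nonparametric two-sample
tests for increasing convex order. \emph{Bernoulli}, 15, 99--123.
\item C\'arcamo, J., Cuevas, A., and Rodr\'iguez, L.-A. (2020).
Directional differentiability for supremum-type functionals:
statistical applications. \emph{Bernoulli}, 26, 2143--2175. Numbering
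as in arXiv:1902.01136.
\item D\"umbgen, L. (1993). On nondifferentiable functions and the
bootstrap. \emph{Probability Theory and Related Fields}, 95, 125--140.
\item Einmahl, U., and Mason, D. (1997). Gaussian approximation of
local empirical processes indexed by functions. \emph{Probability
Theory and Related Fields}, 107, 283--311.
\item Fang, Z., and Santos, A. (2019). Inference on directionally
differentiable functions. \emph{Review of Economic Studies}, 86,
377--412.
\item Galichon, A., and Henry, M. (2009). A test of non-identifying
restrictions and confidence regions for partially identified
parameters. \emph{Journal of Econometrics}, 152, 186--196. Numbering as
in arXiv:2102.04151.
\item Gin\'e, E., and Zinn, J. (1990). Bootstrapping general empirical
measures. \emph{Annals of Probability}, 18, 851--869.
\item Jovanovic, B. (1989). Observable implications of models with
multiple equilibria. \emph{Econometrica}, 57, 1431--1437.
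\item Kim, J., and Pollard, D. (1990). Cube root asymptotics.
\emph{Annals of Statistics}, 18, 191--219.
\item Linton, O., Song, K., and Whang, Y.-J. (2010). An improved
bootstrap test of stochastic dominance. \emph{Journal of Econometrics},
154, 186--202.
\item R\"omisch, W. (2004). Delta method, infinite dimensional. In
\emph{Encyclopedia of Statistical Sciences}. Wiley.
\item Shapiro, A. (1991). Asymptotic analysis of stochastic programs.
\emph{Annals of Operations Research}, 30, 169--186.
\item Tsirelson, B. (1975). The density of the distribution of the
maximum of a Gaussian process. \emph{Theory of Probability and Its
Applications}, 20, 847--856.
\item van der Vaart, A., and Wellner, J. (1996). \emph{Weak Convergence
and Empirical Processes}. Springer.
\end{list}

\end{document}
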